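# Random-Phase Repair: An Õ(min{N, K^{1/3}})-Approximation for Single-Group Multicast Beamforming in Spatially Correlated Rayleigh Fading, with Matching Lattice-Based Hardness

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how closely a polynomial-time method can approach the global optimum of the single-group multicast beamforming (SGMB) problem on fading channels. There are $N$ antennas, a total power budget, and $K$ users with independent Rayleigh channels. Each user has its own arbitrary spatial covariance matrix. We give a randomized algorithm that sees only the channel realizations and, with high probability, attains the optimal minimum signal-to-noise ratio (SNR) up to a factor $O(\min\{N,K^{1/3}\}\log^4K)$. The classical guarantee, from semidefinite relaxation, is $O(K)$. We then show that the exponent is optimal whenever $N$ is a fixed power of $K$. A ratio of $\min\{N,K^{1/3}\}^{1-\epsilon}$, even for known covariance matrices of rank two, would give polynomial-time quantum algorithms that approximate worst-case lattice problems within polynomial factors.**

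## I. Introduction

In single-group multicast beamforming (SGMB), a transmitter with $N$ antennas sends one stream to $K$ users. It chooses a beamforming vector of given power to maximize the smallest received signal-to-noise ratio (SNR). The problem is NP-hard [1].

The standard performance guarantee comes from semidefinite relaxation (SDR). Luo et al. [2] showed that SDR with Gaussian randomization loses a factor of at most $8K$, and that the relaxation gap can be of order $K$. Better ratios are known for other transmission schemes. Wu et al. [3] obtain $O(\sqrt K)$ with Alamouti coding, and Zhou et al. [4] obtain $O(K^{1/Q})$ by scheduling users over $Q$ homogeneous channels. For SGMB itself, Lu and Liu [5] give a global branch-and-bound method, with no polynomial time bound. For the real-valued problem, Karnin et al. [6] come within a constant factor of the optimum by giving up a constant fraction of the constraints.

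In practice one uses local methods, such as successive linear approximation [7], adaptive updates [8] and subgradient methods [9], [10]. The linear programming-assisted subgradient descent (LPA-SD) of Jiang, Liu and So [9] is the starting point of this work. Its authors cite NP-hardness as the reason to aim for a critical point, and then test the method on Rayleigh channels. NP-hardness, however, says nothing about such channels, and criticality does not compare a solution with the global optimum. This leaves a basic question: does fading itself make the global problem easier, and by how much?

In this paper, we answer this question for the standard spatially correlated model, in which the channels $\mathbf h_k\sim\mathcal{CN}(\mathbf 0,\mathbf R_k)$ are independent and the matrices $\mathbf R_k$ are arbitrary. The answer is governed by
$$L=\min\{N,K^{1/3}\}.$$
Theorem 1 gives a randomized polynomial-time algorithm whose ratio to the global optimum is $O(L\log^4K)$ with high probability. The algorithm does not know the $\mathbf R_k$, and the bound does not depend on their ranks, condition numbers or path losses. Theorem 2 shows that, for $N=\lceil K^\kappa\rceil$ with any fixed $\kappa>0$, the ratio $L^{1-\epsilon}$ is unattainable under a standard assumption of lattice cryptography. To our knowledge, no ratio $O(K^{1-\epsilon})$ was previously known for this model.

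The algorithm draws a Gaussian vector from a weighted semidefinite program and then repairs the users that this vector leaves in a deep fade. The analysis of the repair uses subharmonicity of the logarithm, as in Ortega-Moreno's proof [12] of Ball's complex plank theorem [11]. The repair loop resembles the resampling algorithm of Moser and Tardos [13]. The comparison with the optimum uses sample compression [14] through the perceptron algorithm [15], [16]. The new ingredients are a truncated potential that charges only the poorly served users, a uniform bound on the number of barely served users, and a rank-two construction showing that the resulting exponent is the right one.

## II. Problem Formulation

We absorb the noise variances into the channels $\mathbf H=(\mathbf h_1,\dots,\mathbf h_K)$, where $\mathbf h_k\in\mathbb C^N$, and consider
$$\mathrm{OPT}(\mathbf H)=\min_{\mathbf w\in\mathbb C^N}\|\mathbf w\|^2\quad\text{s.t.}\quad|\mathbf h_k^H\mathbf w|\ge1,\quad k=1,\dots,K.\tag{P}$$
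The best minimum SNR at unit power is $1/\mathrm{OPT}(\mathbf H)$. Hence an approximation ratio for (P) is also one for the max-min-fair problem. Our algorithm needs only the following.

**Assumption 1.** *The channels are independent and almost surely nonzero. The law of each is log-concave and invariant under $\mathbf h\mapsto e^{i\phi}\mathbf h$ for all real $\phi$.*

This covers $\mathcal{CN}(\mathbf 0,\mathbf R_k)$ for all nonzero $\mathbf R_k\succeq\mathbf 0$. Our bounds are uniform over the laws, so they also apply when Assumption 1 holds conditionally on user positions and shadowing.

The SDR value cannot serve as our benchmark. For $\mathbf R_k=\mathbf I$ and $N$ a large constant multiple of $\ln K$, the matrix $2\mathbf I/N$ is SDR-feasible with high probability and has trace 2. Yet $\mathrm{OPT}(\mathbf H)=\Omega(K/\ln^2K)$ by Lemma 1 below.

Throughout, $K\ge3$, $\ell=\ln K$, and $C,C_1,C_2$ are absolute constants, with $C$ changing from line to line. The running time of our algorithm counts arithmetic operations and draws from standard distributions.

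Let $\mu=\min_k\|\mathbf h_k\|$, and call user $k$ *strong* if $\|\mathbf h_k\|>K\mu$. We normalize the channels by
$$\hat{\mathbf h}_k=\frac{\mathbf h_k}{\max\{\mu,\|\mathbf h_k\|/K\}},\qquad\text{so that}\quad1\le\|\hat{\mathbf h}_k\|\le K.\tag{1}$$
If $\mathbf w$ is feasible for the $\hat{\mathbf h}_k$, then $\mathbf w/\mu$ is feasible for (P).

Ball's theorem [11] states that for any $K$ unit vectors in $\mathbb C^N$, some unit vector has inner product of modulus at least $K^{-1/2}$ with each of them. Consequently,
$$P^*:=\mu^2\,\mathrm{OPT}(\mathbf H)\in[1,K].\tag{2}$$

Finally, define the nonnegative function
$$\psi(x)=\begin{cases}x-1-\ln x,&0<x\le1,\\0,&x>1,\end{cases}$$
whose integral is $1/2$. If $z\sim\mathcal{CN}(0,s)$, then $|z|^2$ has density at most $1/s$. Hence, for every $\theta>0$,
$$\mathbb E\,\psi\!\left(\frac{|z|^2}{\theta}\right)\le\frac{\theta}{2s},\qquad\mathbb E\min\{1,|z|^{-2}\}\le\frac{5\ell}{s}+\frac1{16K}.\tag{3}$$
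The second bound follows by splitting the integral at $|z|^2=16K$.

## III. Random-Phase Repair (RPR)

We first describe the repair step, which applies to arbitrary channels. Let $U$ be a subspace, and let $I$ be a set of users whose channels $\mathbf h_k$ have nonzero projections $\mathbf g_k$ onto $U$. Write
$$c_k=\|\mathbf g_k\|^{-2},\qquad\mathbf b_k=\mathbf g_k/\|\mathbf g_k\|.$$
Start from $\mathbf w=\mathbf w_0$. As long as some $j\in I$ has $|\mathbf h_j^H\mathbf w|<1/5$, take the first such $j$, draw a fresh uniform phase $\phi$, and set
$$\mathbf w\leftarrow\mathbf w+e^{i\phi}c_j\mathbf g_j.\tag{RPR}$$
A step moves the signal of user $j$ by one unit, but it may push other users into a fade. The following result bounds the cost of the whole cascade.

**Proposition 1.** *Suppose that the numbers $\theta_k>0$ satisfy*
$$\sum_{k\in I}\frac{|\mathbf b_k^H\mathbf b_j|^2}{\theta_k}\le2\qquad\text{for all }j\in I.\tag{4}$$
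*Let $\Psi(\mathbf w)=\sum_{k\in I}c_k\,\psi(|\mathbf h_k^H\mathbf w|^2/\theta_k)$, and suppose that $\mathbf h_k^H\mathbf w_0\neq0$ for all $k\in I$. Then the expected number of steps of* (RPR) *is at most $\Psi(\mathbf w_0)\max_k\|\mathbf g_k\|^2$, and its output satisfies $\mathbb E\|\mathbf w-\mathbf w_0\|^2\le\Psi(\mathbf w_0)$.*

*Proof.* Let $\chi(y)=1+y$ for $y\le0$ and $\chi(y)=e^y$ for $y>0$. Then $\chi$ is convex, $\chi'\ge1$, and $\psi(x)=x-\chi(\ln x)$. For $z\ne0$ and $\zeta\in\mathbb C$, we have
$$\mathbb E|z+e^{i\phi}\zeta|^2=|z|^2+|\zeta|^2,\qquad\mathbb E\ln|z+e^{i\phi}\zeta|^2=\ln|z|^2+\ln_+\frac{|\zeta|^2}{|z|^2},$$
where $\ln_+=\max\{\ln,0\}$ and the second identity is Jensen's formula. The convexity of $\chi$ and the bound $\chi'\ge1$ now give
$$\mathbb E\,\psi(|z+e^{i\phi}\zeta|^2)\le\psi(|z|^2)+|\zeta|^2-\ln_+\frac{|\zeta|^2}{|z|^2}.\tag{5}$$

Consider a step at user $j$. Apply (5) to each $k\in I$ with $z=\mathbf h_k^H\mathbf w/\sqrt{\theta_k}$ and $\zeta=c_j\mathbf g_k^H\mathbf g_j/\sqrt{\theta_k}$, and keep the logarithm only for $k=j$. Since $c_kc_j^2|\mathbf g_k^H\mathbf g_j|^2=c_j|\mathbf b_k^H\mathbf b_j|^2$, the conditional expected change in $\Psi$ is at most
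$$c_j\sum_{k\in I}\frac{|\mathbf b_k^H\mathbf b_j|^2}{\theta_k}-c_j\ln25\le-c_j.$$
The conditional expected change in $\|\mathbf w-\mathbf w_0\|^2$ is exactly $c_j$.

Freeze the process when it stops, and let $\Gamma_n$ be the sum of the $c_j$ over its first $n$ steps. Since $\Psi\ge0$, we obtain
$$\mathbb E\|\mathbf w_n-\mathbf w_0\|^2=\mathbb E\,\Gamma_n\le\Psi(\mathbf w_0).$$
Each step adds at least $1/\max_k\|\mathbf g_k\|^2$ to $\Gamma_n$. The two claims follow from monotone convergence and Fatou's lemma. □

A user with $|\mathbf h_k^H\mathbf w_0|^2\ge\theta_k$ contributes nothing to $\Psi(\mathbf w_0)$. We therefore want (4) to hold with small $\theta_k$, which requires the directions $\mathbf b_k$ to be spread out. We arrange this by projecting out a few channels, an elementary substitute for Forster's transform [17].

For $T\subseteq\{1,\dots,K\}$, let $V_T=\mathrm{span}\{\mathbf h_k:k\in T\}$. In the rest of this section, $U=V_T^\perp$ and $\mathbf g_k$ is the projection of $\hat{\mathbf h}_k$ onto $U$. The set $I$ consists of the *live* users, namely those with $\|\mathbf g_k\|\ge K^{-3}$.

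**Proposition 2.** *One can find in polynomial time a set $T$ with $|T|\le9L\ell$ such that*
$$\sum_{k\in I}|\mathbf b_k^H\mathbf b_j|^2\le L^2\qquad\text{for all }j\in I.\tag{6}$$

*Proof.* Start with $T=\emptyset$. If $L=N$, add live users to $T$ one at a time until none remains. Each addition increases $\dim V_T$, so $|T|\le N$.

Otherwise $K=L^3$. As long as some live $j$ violates (6), add it to $T$. This multiplies $\|\mathbf g_k\|^2$ by $1-|\mathbf b_k^H\mathbf b_j|^2$ for every live $k$.

Fix a user $k$. While it is live, $\|\mathbf g_k\|^2$ lies in $[K^{-6},K^2]$. Its terms $|\mathbf b_k^H\mathbf b_j|^2$ therefore sum to at most $8\ell$ over the steps that it survives. The step at which it ceases to be live adds at most 1. Summing over users gives $|T|L^2\le9K\ell$. □

The next result is the only place where the algorithm's analysis uses fading. If many users lay near a low-dimensional subspace and were barely served by $\mathbf w$, then some user would not be served at all. We need this for all $\mathbf w$ and $T$ at once, because both will depend on the channels.

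Let $S(T,\rho)$ be the set of users that are not strong and satisfy $\mathrm{dist}^2(\hat{\mathbf h}_k,V_T)\le\rho$.

**Proposition 3.** *Under Assumption 1, the following holds with probability at least $1-K^{-10}$. For every $T$, every $\rho\in[K^{-2},2K^2]$, and every $\mathbf w$ with $\|\mathbf w\|^2\le K$ and $\min_k|\mathbf h_k^H\mathbf w|\ge\mu$,*
$$\sum_{k\in S(T,\rho)}\frac1{|\hat{\mathbf h}_k^H\mathbf w|^2}\le C\ell^2\left(1+|T|+\rho\|\mathbf w\|^2\right).\tag{7}$$

*Proof.* By rounding $\rho$ up, we may assume that it is a power of two in $[K^{-2},4K^2]$.

*1) A small-ball inequality.* Fix a vector $\mathbf v$ and a closed convex set $\mathcal C$ that is invariant under phase rotations. Consider the measure $A\mapsto\Pr(\mathbf h_k\in\mathcal C,\ \mathbf h_k^H\mathbf v\in A)$ on $\mathbb C$. It is rotation invariant. It is also log-concave, since restriction to convex sets and linear maps preserve log-concavity.

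A nonzero log-concave measure has a log-concave density on the affine hull of its support [18]. Our measure is thus either concentrated at 0 or has a radially nonincreasing density. In both cases, for $0<r\le R$,
$$\Pr(\mathbf h_k\in\mathcal C,\ |\mathbf h_k^H\mathbf v|<r)\ge\frac{r^2}{R^2}\Pr(\mathbf h_k\in\mathcal C,\ |\mathbf h_k^H\mathbf v|<R).\tag{8}$$

*2) Codes.* For each $d$, fix a $1/(4K)$-net of the ball of radius $\sqrt K$ in $\mathbb C^d$ with at most $(1+8K^{3/2})^{2d}$ points. A *code* consists of

- an index $k_0$, a set $T$ and a value of $\rho$;
- a net point in $\mathbb C^{|T|}$;
- a list $(k_1,\omega_1),\dots,(k_q,\omega_q)$ of users $k_s$ and phases $\omega_s\in\{\pm1,\pm i\}$.

Its *size* is $D=1+|T|+q$. There are at most $K^{CD}$ codes of size $D$. Let $J$ be the set of users named in the code, so that $|J|\le D$.

The code and the channels in $J$ determine $\nu=\|\mathbf h_{k_0}\|$, the projector $\boldsymbol\Pi$ onto $V_T^\perp$, and
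$$\mathcal C=\{\mathbf h:\|\mathbf h\|\le K\nu,\ \|\boldsymbol\Pi\mathbf h\|^2\le\rho\nu^2\},\qquad\mathbf v=\mathbf v_T+\frac1{6\rho\nu}\sum_{s=1}^q\omega_s\boldsymbol\Pi\mathbf h_{k_s}.$$
Here $\mathbf v_T\in V_T$ has the net point as its coordinates in the Gram–Schmidt basis of $V_T$, with any surplus coordinates ignored.

Call the code *bad* if both of the following hold for some power of two $t\in[1,2K]$:

- no $k\notin J$ has $\mathbf h_k\in\mathcal C$ and $|\mathbf h_k^H\mathbf v|<\nu/2$;
- at least $C_1tD\ell$ users $k\notin J$ have $\mathbf h_k\in\mathcal C$ and $|\mathbf h_k^H\mathbf v|<2\nu\sqrt t$.

Fix the code and $t$. Condition on the channels in $J$, and then on the set of users counted in the second item. By independence and (8), both items hold with probability at most
$$\left(1-\frac1{16t}\right)^{C_1tD\ell}\le K^{-C_1D/16}.$$
For large $C_1$, a union bound over $t$ and all codes shows that no code is bad, with probability at least $1-K^{-10}$. We assume this from now on.

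*3) Encoding a feasible vector.* Given $T,\rho,\mathbf w$, let $k_0$ be a user of smallest norm. Then $\nu=\mu$ and $S:=S(T,\rho)=\{k:\mathbf h_k\in\mathcal C\}$. Choose $\mathbf v_T$ within $1/(4K)$ of the projection of $\mathbf w$ onto $V_T$.

Starting from $\mathbf u=\mathbf 0$, suppose that some $k\in S$ has $|\mathbf g_k^H(\boldsymbol\Pi\mathbf w-\mathbf u)|>1/4$. Choose $\omega\in\{\pm1,\pm i\}$ with
$$\mathrm{Re}\left(\bar\omega\,\mathbf g_k^H(\boldsymbol\Pi\mathbf w-\mathbf u)\right)\ge1/6.$$
Add $\omega\mathbf g_k/(6\rho)$ to $\mathbf u$, append $(k,\omega)$ to the list, and repeat. Since $\|\mathbf g_k\|^2\le\rho$, each update lowers $\|\boldsymbol\Pi\mathbf w-\mathbf u\|^2$ by at least $1/(36\rho)$. We thus obtain a code of size $D\le1+|T|+36\rho\|\mathbf w\|^2$ whose vector $\mathbf v=\mathbf v_T+\mathbf u$ satisfies
$$|\hat{\mathbf h}_k^H(\mathbf w-\mathbf v)|\le\tfrac14+\tfrac14=\tfrac12\qquad\text{for all }k\in S.$$

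*4) Counting.* Every $k\in S$ has $|\hat{\mathbf h}_k^H\mathbf w|\ge1$, and hence $|\hat{\mathbf h}_k^H\mathbf v|\ge1/2$. So the first item in the definition of a bad code holds, and the second must fail for every $t$.

If $k\in S$ and $|\hat{\mathbf h}_k^H\mathbf w|^2\le t$, then $|\hat{\mathbf h}_k^H\mathbf v|<2\sqrt t$. There are therefore at most $D+C_1tD\ell$ such users. Each of the $O(\ell)$ ranges $t/2\le|\hat{\mathbf h}_k^H\mathbf w|^2\le t$ contributes $O(D\ell)$ to (7). Users with $|\hat{\mathbf h}_k^H\mathbf w|^2>K$ contribute at most 1 in total. □

It remains to choose the starting point. Given a guess $P$ for $P^*$, put
$$\alpha_k=\frac1{\max\{\|\mathbf g_k\|^2,\ L/P\}}.$$
This is the cost of one repair step for user $k$, capped at $P/L$. We solve
$$\min_{\mathbf W\succeq\mathbf 0}\ \sum_{k=1}^K\frac{\alpha_k}{\hat{\mathbf h}_k^H\mathbf W\hat{\mathbf h}_k}\quad\text{s.t.}\quad\mathrm{tr}\,\mathbf W\le2P.\tag{SDP}$$
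This convex problem has a semidefinite representation with polynomially bounded data, and we need its optimum only within a factor of two. The complete method is Algorithm 1. It uses $M=80C_2L\ell^4$, where $C_2$ is the constant in (9) below.

---

**Algorithm 1** RPR method for Problem (P)

**Input:** channels $\mathbf h_1,\dots,\mathbf h_K$.

1. Normalize the channels by (1), and compute $T$ by Proposition 2.
2. For each $P=1,2,4,\dots$ with $P<2K$:
   - Find a feasible $\mathbf W$ for (SDP) whose value is at most twice the optimum.
   - Repeat $\lceil10\log_2K\rceil$ times:
     - Draw $\mathbf w_0\sim\mathcal{CN}(\mathbf 0,M\mathbf W)$.
     - Run (RPR) on the normalized live channels, with $U=V_T^\perp$, for at most $16K^4$ steps.
     - Record $5\mathbf w/\mu$ if it is feasible for (P).
3. Return the shortest recorded vector, or report failure if there is none.

---

The exponent $1/3$ comes from a balance, which we describe without logarithms. Removing $r$ channels allows $\theta_k=K/r$. Serving the users that are then too costly to repair takes a starting power of $rP^*$. Repairing all other users costs $(K/r^2)P^*$. These two costs agree at $r=K^{1/3}$.

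**Theorem 1.** *Algorithm 1 runs in polynomial time. Under Assumption 1, with probability at least $1-2K^{-10}$ over the channels and the algorithm, it returns a feasible point of* (P) *with power at most*
$$C\min\{N,K^{1/3}\}\,(\ln K)^4\cdot\mathrm{OPT}(\mathbf H).$$

*Proof.* The time bound follows from Proposition 2 and the explicit limits on all loops. Fix channels for which the conclusion of Proposition 3 holds. By (2), some guess satisfies $P^*\le P<2P^*$. It suffices to show that each trial for this guess succeeds with probability at least $1/2$.

*1) The value of* (SDP). Let $\mathbf w^*$ be $\mu$ times an optimal solution of (P), so that $\|\mathbf w^*\|^2=P^*$. Let $\mathbf Q$ be the projector onto the span of all channels. The matrix $\mathbf w^*(\mathbf w^*)^H+\mathbf Q/K$ has trace at most $P^*+1\le2P$, so it is feasible.

At this matrix, each strong user has denominator at least $K$. The strong users therefore contribute at most $P/L$ in total.

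Group the other users by the value $\rho\in\{L/P,\,2L/P,\,4L/P,\dots\}$ for which $1/\alpha_k\in(\rho/2,\rho]$. There are $O(\ell)$ relevant values, all in $[K^{-2},2K^2]$, and the group of $\rho$ lies in $S(T,\rho)$. By (7) and Proposition 2, these users contribute at most
$$\sum_\rho\frac2\rho\,C\ell^2(1+9L\ell+\rho P)=O(\ell^3P).$$
Hence the computed matrix satisfies
$$\sum_k\frac{\alpha_k}{\hat{\mathbf h}_k^H\mathbf W\hat{\mathbf h}_k}\le C_2\ell^3P.\tag{9}$$
Put $z_k=\hat{\mathbf h}_k^H\mathbf w_0\sim\mathcal{CN}(0,s_k)$, where $s_k=M\hat{\mathbf h}_k^H\mathbf W\hat{\mathbf h}_k$. Then (9) becomes
$$\sum_k\frac{\alpha_k}{s_k}\le\frac P{80L\ell}.\tag{10}$$

*2) Users that are costly to repair.* Let $E=\{k:\|\mathbf g_k\|^2<L/P\}$. Every user outside $E$ is live. On $E$ we have $\alpha_k=P/L$, so (10) gives $\sum_{k\in E}1/s_k\le1/(80\ell)$. By (3),
$$\mathbb E\sum_{k\in E}\min\{1,|z_k|^{-2}\}\le\frac1{16}+\frac1{16}=\frac18.$$
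Let $\mathcal G$ be the event that this sum is less than 1. Then $\Pr(\mathcal G)\ge7/8$. On $\mathcal G$, every $k\in E$ has $|z_k|>1$, and $\sum_{k\in E}|z_k|^{-2}<1$.

*3) The repair.* On $\mathcal G$, take $\theta_k=|z_k|^2$ for $k\in E\cap I$ and $\theta_k=L^2$ for $k\notin E$. The first class contributes less than 1 to the sum in (4). The second contributes at most 1, by (6). Hence Proposition 1 applies.

The first class has zero initial potential, so on $\mathcal G$,
$$\Psi(\mathbf w_0)=\sum_{k\notin E}\alpha_k\,\psi(|z_k|^2/L^2).$$
By (3) and (10), the right-hand side has expectation at most $LP$. Let $\tau$ and $\mathbf w$ be the number of steps and the output of the untruncated process. Proposition 1 and the trace constraint give
$$\mathbb E\left[\mathbf 1_{\mathcal G}\|\mathbf w-\mathbf w_0\|^2\right]\le LP,\qquad\mathbb E[\mathbf 1_{\mathcal G}\tau]\le K^2LP\le2K^4,\qquad\mathbb E\|\mathbf w_0\|^2\le2MP.$$
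By Markov's inequality, with probability at least $1/2$, the event $\mathcal G$ holds together with
$$\|\mathbf w-\mathbf w_0\|^2\le8LP\le16K^2,\qquad\tau\le16K^4,\qquad\|\mathbf w_0\|^2\le16MP.$$

In that case the process stops in time, and every live user has $|\hat{\mathbf h}_k^H\mathbf w|\ge1/5$. Any other user lies in $E$ and starts with $|z_k|>1$. Since $\mathbf w-\mathbf w_0\in U$, its signal moves by at most $K^{-3}\cdot4K\le4/9$.

Thus $5\mathbf w/\mu$ is feasible. Since $\|\mathbf w\|^2\le48MP$, its power is at most $2400M\cdot\mathrm{OPT}(\mathbf H)$. □

The guarantee survives any post-processing that does not lower the minimum SNR. In particular, it holds for LPA-SD [9] started from the normalized output of Algorithm 1.

## IV. Hardness Results

We now show that the exponent in Theorem 1 cannot be improved under a lattice assumption. The idea is to make a large group of fading users behave like one user with a prescribed channel. We begin with a routine net estimate.

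**Lemma 1.** *Let $\mathbf X$ consist of $m\ge\max\{n,3\}$ independent $\mathcal{CN}(\mathbf 0,\mathbf I_n)$ vectors. Then $\mathrm{OPT}(\mathbf X)\ge m/(40n\ln m)$ with probability at least $1-2/m^2$.*

*Proof.* By Markov's inequality, all the vectors have norm at most $m^2$, except with probability $m^{-2}$. Take an $m^{-3}$-net of the unit sphere with at most $m^{8n}$ points, and let $t=10n\ln m/m$.

A fixed unit vector $\mathbf v$ satisfies $\min_k|\mathbf x_k^H\mathbf v|^2>t$ with probability $e^{-mt}=m^{-10n}$. So no net point does, except with probability $m^{-2}$. Every unit vector $\mathbf w$ then has $\min_k|\mathbf x_k^H\mathbf w|\le\sqrt t+1/m\le2\sqrt t$. □

Let $\mathbf A=(\mathbf a_1,\dots,\mathbf a_B)$ consist of nonzero vectors in $\mathbb C^n$. Suppose that $B^3\le K$ and $n+B\le N$. Embed $\mathbb C^n$ as the first $n$ coordinates of $\mathbb C^N$, and let $\mathbf e_1,\dots,\mathbf e_B$ be the next $B$ coordinate vectors.

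Put $m=\lfloor K/B\rfloor\ge B^2$ and $\delta^2=B/m$. Split the users into $B$ groups of size $m$ or $m+1$. For user $k$ in group $p$, set
$$\mathbf h_k=\xi_k\mathbf a_p+\delta\eta_k\mathbf e_p,\tag{11}$$
where all $\xi_k,\eta_k$ are independent $\mathcal{CN}(0,1)$. These are independent Rayleigh channels with the rank-two covariances $\mathbf a_p\mathbf a_p^H+\delta^2\mathbf e_p\mathbf e_p^H$.

The weak private antenna of a group can cheaply repair a few faded users. It cannot cheaply serve the whole group. This is the content of the next result.

**Proposition 4.** *With probability $1-o(1)$ as $K\to\infty$, uniformly in $\mathbf A$, the channels* (11) *satisfy*
$$\frac m{160\ell}\min\{\mathrm{OPT}(\mathbf A),B\}\le\mathrm{OPT}(\mathbf H)\le625\,m\ell^2\left(\mathrm{OPT}(\mathbf A)+1\right).$$

*Proof.* For the lower bound, apply Lemma 1 in dimension two to the vectors $(\xi_k,\eta_k)$ of each group. Except with probability $2B/m^2$, every feasible $\mathbf w$ satisfies
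$$|\mathbf a_p^H\mathbf w|^2+\delta^2|\mathbf e_p^H\mathbf w|^2\ge\frac m{80\ell}\qquad\text{for all }p.$$
If the second term is at least $m/(160\ell)$ for some $p$, then $\|\mathbf w\|^2\ge Bm/(160\ell)$, because $\delta^{-2}\ge B$. Otherwise the first term is at least $m/(160\ell)$ for all $p$, and $\|\mathbf w\|^2\ge\mathrm{OPT}(\mathbf A)\,m/(160\ell)$.

For the upper bound, let $s=25m\ell$, and let $\mathbf w_0$ be $\sqrt s$ times an optimal solution for $\mathbf A$. The signals $z_k=\mathbf h_k^H\mathbf w_0$ are independent complex Gaussians of variance at least $s$, and they are independent of the $\eta_k$. We apply Proposition 1 to all users, with
$$U=\mathrm{span}\{\mathbf e_1,\dots,\mathbf e_B\},\qquad c_k=\delta^{-2}|\eta_k|^{-2},\qquad\theta_k=\max\{|z_k|^2,\ell\}.$$

Condition (4) requires $Y_p:=\sum_{k\text{ in group }p}1/\theta_k\le2$ for every $p$. By (3),
$$\mathbb EY_p\le\frac{10m\ell}s+\frac1{16}\le\frac12.$$
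The variables $\ell/\theta_k$ are independent and lie in $[0,1]$, where $e^x\le1+2x$. Hence $\mathbb Ee^{\ell Y_p}\le e^\ell$, and so $\Pr(Y_p>2)\le1/K$. Thus (4) holds except with probability $B/K$.

Next, $\Psi(\mathbf w_0)=\sum_kc_k\psi(|z_k|^2/\ell)$. Except with probability $1/K$, all $|\eta_k|^2\ge K^{-2}$. Moreover,
$$\mathbb E\left[|\eta_k|^{-2}\mathbf 1\{|\eta_k|^2\ge K^{-2}\}\right]\le3\ell.$$
With these indicators inserted, (3) bounds the expectation of $\Psi(\mathbf w_0)$ by
$$K\cdot\frac mB\cdot3\ell\cdot\frac\ell{2s}\le m\ell.$$
So $\Psi(\mathbf w_0)\le m\ell^2$, except with probability $1/K+1/\ell$.

Proposition 1 now yields some $\mathbf w\in\mathbf w_0+U$ such that $5\mathbf w$ is feasible and $\|\mathbf w-\mathbf w_0\|^2\le m\ell^2$. Since $\mathbf w_0\perp U$, we get $\mathrm{OPT}(\mathbf H)\le25\left(s\,\mathrm{OPT}(\mathbf A)+m\ell^2\right)$. □

We obtain $\mathbf A$ from the *continuous learning with errors* problem $\mathrm{CLWE}_{\beta,\gamma}$. Its input is polynomially many independent samples $(\mathbf y,t)\in\mathbb R^n\times[0,1)$, where $\mathbf y$ has density $e^{-\pi\|\mathbf y\|^2}$. The task is to distinguish two cases:

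1) *Null:* $t$ is uniform and independent of $\mathbf y$.
2) *Planted:* $t=\gamma\,\mathbf y^T\mathbf u+e\bmod1$. Here $\mathbf u$ is a uniformly random unit vector shared by all samples, and the independent noise $e$ has density $\beta^{-1}\exp(-\pi x^2/\beta^2)$ at $x$.

Bruna, Regev, Song and Tang [19] proved the following. If $\beta\in(0,1)$, $\gamma\ge2\sqrt n$ and $\gamma/\beta$ is polynomially bounded, then a polynomial-time algorithm for $\mathrm{CLWE}_{\beta,\gamma}$ gives polynomial-time quantum algorithms that approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors.

The algorithm in the next theorem is an ordinary one that reads polynomially many digits of its input. As is customary for CLWE, we suppress the negligible rounding errors. The device of selecting samples by their label also comes from [19].

**Theorem 2.** *Fix a rational $\kappa>0$ and $\epsilon\in(0,1)$, and let $N=\lceil K^\kappa\rceil$. Suppose that a randomized polynomial-time algorithm has the following property for all large $K$ and all covariance matrices $\mathbf R_1,\dots,\mathbf R_K$ of rank two. Given these matrices and independent $\mathbf h_k\sim\mathcal{CN}(\mathbf 0,\mathbf R_k)$, it returns with probability at least $1/2$ a feasible point of* (P) *with power at most*
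$$\min\{N,K^{1/3}\}^{1-\epsilon}\cdot\mathrm{OPT}(\mathbf H).$$
*Then $\mathrm{CLWE}_{1/n,\,2\sqrt n}$ is solvable in randomized polynomial time. Consequently, GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.*

*Proof.* Take $K=n^d$, with the integer constant $d$ so large that $L^\epsilon\ge n^3$, and put $B=\lfloor L/2\rfloor$. For large $n$ we have $n\le B$, $n+B\le N$, $B^3\le K$ and $\ell=O(\ln n)$.

Draw $8B$ samples, and keep the first $B$ whose label lies in $[3/8,5/8]$. In either case a label lies there with probability $1/4+o(1)$, since a planted label is a Gaussian of diverging variance reduced modulo 1. So enough samples are found with probability $1-o(1)$.

From each kept vector $\mathbf y_p$, form $\mathbf a_p=\sqrt\pi\,(\mathbf y_p+i\mathbf y_p')$, where $\mathbf y_p'$ is a fresh sample with density $e^{-\pi\|\mathbf y\|^2}$. Then generate $\mathbf H$ by (11).

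In the null case, the $\mathbf a_p$ are independent $\mathcal{CN}(\mathbf 0,\mathbf I_n)$ vectors. Lemma 1 and Proposition 4 give, with probability $1-o(1)$,
$$\mathrm{OPT}(\mathbf H)\ge\frac{mB}{6400\,n\ell^2}=:\Theta.$$

In the planted case, all noise terms have modulus at most $1/8$ with probability $1-o(1)$. Each $2\sqrt n\,\mathbf y_p^T\mathbf u$ is then at distance at least $1/4$ from the integers. Hence
$$|\mathbf a_p^H\mathbf u|\ge|\mathbf y_p^T\mathbf u|\ge\frac1{8\sqrt n},$$
and $\mathrm{OPT}(\mathbf A)\le64n$. By Proposition 4, with probability $1-o(1)$,
$$L^{1-\epsilon}\,\mathrm{OPT}(\mathbf H)\le CL^{1-\epsilon}mn\ell^2=O\!\left(\frac{n^2\ell^4}{L^\epsilon}\right)\Theta=o(\Theta).$$

Conditionally on $\mathbf A$, the channels and their covariances are a valid input for the assumed algorithm. Run it, and answer "planted" if it returns a feasible vector with power below $\Theta$. This happens with probability $o(1)$ in the null case. In the planted case it happens with probability at least $1/2-o(1)$, for every $\mathbf u$. Repetition with fresh samples makes the error exponentially small. □

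## V. Conclusion

We have shown that independent Rayleigh fading with arbitrary spatial covariances makes the SGMB problem approximable within $O(\min\{N,K^{1/3}\}\log^4K)$ with high probability. When $N$ is a fixed power of $K$, this exponent is optimal under the lattice assumption above, and knowledge of the covariances does not improve it.

The results are asymptotic, and we have not optimized the constants or the logarithmic factors. They do not cover line-of-sight components or per-antenna power constraints. The hard instances (11) use covariance matrices that do not commute. It remains open whether a polylogarithmic ratio is attainable for commuting covariances, such as the diagonal ones of distributed antenna systems.

## References

[1] N. D. Sidiropoulos, T. N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. Signal Process.*, vol. 54, no. 6, pp. 2239–2251, 2006.

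[2] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optim.*, vol. 18, no. 1, pp. 1–28, 2007.

[3] S. X. Wu, W.-K. Ma, and A. M.-C. So, "Physical-layer multicasting by stochastic transmit beamforming and Alamouti space-time coding," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[4] L. Zhou, Z. Xu, W. Jiang, and W. Luo, "Joint multicast beamforming and user scheduling in large-scale antenna systems," arXiv:1707.03641, 2017.

[5] C. Lu and Y.-F. Liu, "An efficient global algorithm for single-group multicast beamforming," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[6] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein, "On the furthest hyperplane problem and maximal margin clustering," arXiv:1107.1358, 2012.

[7] L.-N. Tran, M. F. Hanif, and M. Juntti, "A conic quadratic programming approach to physical layer multicasting for large-scale antenna arrays," *IEEE Signal Process. Lett.*, vol. 21, no. 1, pp. 114–117, 2014.

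[8] B. Gopalakrishnan and N. D. Sidiropoulos, "High performance adaptive algorithms for single-group multicast beamforming," *IEEE Trans. Signal Process.*, vol. 63, no. 16, pp. 4373–4384, 2015.

[9] R. Jiang, H. Liu, and A. M.-C. So, "LPA-SD: An efficient first-order method for single-group multicast beamforming," in *Proc. IEEE SPAWC*, 2018.

[10] C. Zhang, M. Dong, and B. Liang, "Fast first-order algorithm for large-scale max-min fair multi-group multicast beamforming," arXiv:2107.07540, 2021.

[11] K. Ball, "The complex plank problem," *Bull. London Math. Soc.*, vol. 33, pp. 433–442, 2001.

[12] O. Ortega-Moreno, "The complex plank problem, revisited," arXiv:2111.03961, 2021.

[13] R. A. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma," *J. ACM*, vol. 57, no. 2, 2010.

[14] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," Tech. Rep., Univ. of California, Santa Cruz, 1986.

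[15] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symp. Mathematical Theory of Automata*, 1962, pp. 615–622.

[16] T. Graepel, R. Herbrich, and J. Shawe-Taylor, "PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification," *Machine Learning*, vol. 59, pp. 55–76, 2005.

[17] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, no. 4, pp. 612–625, 2002.

[18] C. Borell, "Convex set functions in $d$-space," *Period. Math. Hungar.*, vol. 6, pp. 111–136, 1975.

[19] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," in *Proc. ACM STOC*, 2021, arXiv:2005.09595.
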